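# A short proof of asymptotic FDR control for mixing p-values above the critical level

Claude

*Autonomous unpublished manuscript*

*Una breve dimostrazione del controllo asintotico del FDR per p-value mixing sopra il livello critico*

**Abstract:** We give an elementary proof that, for α-mixing p-values, the False Discovery Rate (FDR) of the plug-in method tends to its nominal level $\rho$. We assume that the limiting proportion $a$ of false nulls is known, that $\rho\le 1-a$, and that some fixed threshold has limiting FDR below $\rho$. Farcomeni's statement omits the last two assumptions and is false without them. For $\rho<1-a$, whenever the last assumption fails, some rapidly mixing sequence violates the conclusion.

**Keywords:** Multiple Testing, False Discovery Rate, Plug-in Threshold, α-mixing

## 1. Introduction

Benjamini and Hochberg (1995) showed how to control the FDR of independent tests. Genovese and Wasserman (2004) proved, by weak convergence and the functional delta method, that a plug-in version of their procedure attains the nominal level asymptotically. Theorem 1 of Farcomeni's note *Asymptotic control of the False Discovery Rate under Dependence* states the same conclusion for α-mixing p-values. The note does not print a proof.

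The shortest earlier route known to us is that of Storey, Taylor and Siegmund (2004), as streamlined by Ferreira and Zwinderman (2006, Proposition 3.4, Theorem 3.1 and Corollary 3.2). One establishes Glivenko–Cantelli theorems for the true and the false nulls, locates the limit of the proportion of rejections, and then evaluates the proportion of errors.

Our proof replaces the first two stages by Chebyshev's inequality at one point and the integral of a quadratic. It needs no grid approximation, no uniform control of the false nulls and no limit for the threshold. It also removes the assumption on the mixing rate.

The printed theorem allows any non-uniform alternative distribution, and in that generality it is false. For levels $\rho<1-a$, we prove it for exactly those alternatives for which it is true. The counterexamples that establish this come last and play no part in the proof.

## 2. Background

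Let $p_1,p_2,\dots\in[0,1]$ be p-values, with fixed labels $H_i=0$ for true nulls and $H_i=1$ for false ones. Among the first $m$ hypotheses, $m_0$ are true and $m_1$ are false. The *model* $(a,F)$ consists of three assumptions:

- $p_i$ is uniform when $H_i=0$;
- $\Pr(p_i<t)=F(t)$ when $H_i=1$;
- $m_1/m\to a$.

Neither stationarity nor continuity of $F$ is required. With $I_i(t)=1_{\{p_i<t\}}$ and sums over $i\le m$, put

$$\widehat G(t)=\frac1m\sum I_i(t),\qquad G(t)=(1-a)t+aF(t),\qquad \Gamma(t)=\frac{\sum(1-H_i)I_i(t)}{\max\{1,\sum I_i(t)\}}.$$

The FDR of a random threshold $T$ is $E[\Gamma(T)]$. Given a level $\rho>0$, write $q=\rho/(1-a)$. The plug-in threshold with $a$ known is

$$T_O=\max\{s\ge0:\ q\widehat G(s)=s\}.$$

The set is finite and contains $0$, so the maximum exists. We have $T_O\le q$, and the number of rejections is $R=mT_O/q$. If $\rho>1-a$, every hypothesis is rejected and the FDR tends to $1-a<\rho$. We therefore take $\rho\le1-a$, that is, $q\le1$.

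For $n\ge0$, the mixing coefficient $\alpha(n)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over all $k$, all $A\in\sigma(p_i:i\le k)$ and all $B\in\sigma(p_i:i\ge k+n)$. Farcomeni's theorem asserts that $E[\Gamma(T_O)]\to\rho$ whenever $F$ is not uniform and $\alpha(n)\le Cn^{-3-\delta}$ for some $\delta>0$. The condition that $F$ actually has to satisfy is

$$G(u)>u/q\quad\text{for some }u\in(0,1).\tag{1}$$

This says that $(1-a)u/G(u)$, the limiting FDR of the fixed threshold $u$, is below $\rho$. Equivalently, $\rho$ lies above the critical level studied by Chi (2007). It holds at every level if $a>0$ and $F(t)/t$ is unbounded, as for the usual tests of a normal mean.

Condition (1) is already present in the result that Farcomeni generalizes. Genovese and Wasserman (2004, Theorem 5.1) work with a strictly concave $G$ and a positive solution of $G(t)=t/q$, and any smaller $u>0$ then satisfies (1). Storey, Taylor and Siegmund (2004) impose a condition of the same kind.

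The ingredients of our proof are known, and the saving comes from combining them. Identity (4) underlies the martingale argument of Storey, Taylor and Siegmund (2004) and is stated explicitly by Sun (2026, Lemma 1). Bounding the threshold from below by inspecting one point is standard; see Dobriban (2026, Section 3). Inequality (3), which we prove in place, comes from discrepancy theory; see Proinov (1985), who extends an estimate of Niederreiter. Wei (2026) uses a related integration over thresholds to bound Gaussian rejection probabilities.

## 3. Limiting FDR of the Plug-in Method Under Mixing

**Theorem 1** *In the model $(a,F)$, let $0<\rho\le1-a$. If (1) holds and $\alpha(n)\to0$, then $\Gamma(T_O)\to\rho$ in probability and $E[\Gamma(T_O)]\to\rho$.*

*Proof.* Write $T=T_O$. Let $\widehat U(t)=m_0^{-1}\sum(1-H_i)I_i(t)$, which has mean $t$ for $t\in[0,1]$. By definition $|\mathrm{Cov}(I_i(t),I_j(t))|\le\alpha(|i-j|)$, so for every $t$

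$$\mathrm{Var}\,\widehat G(t)\le v_m,\qquad \mathrm{Var}\,\widehat U(t)\le\Big(\frac m{m_0}\Big)^2v_m,\qquad\text{where } v_m=\frac2m\sum_{n=0}^{m-1}\alpha(n)\to0.\tag{2}$$

First, $T$ stays away from zero. The map $s\mapsto q\widehat G(s)$ is nondecreasing and takes finitely many values. If $q\widehat G(u)\ge u$, its iterates from $u$ increase to a fixed point, so $T\ge u$. Since $E\widehat G(u)\to G(u)>u/q$, Chebyshev's inequality gives $\Pr(T\ge u)\to1$.

Second, $y=\widehat U(T)$ is close to $T$. Both lie in $[0,1]$. If $T\le t\le y$ then $\widehat U(t)\ge y\ge t$, and if $y\le t\le T$ then $\widehat U(t)\le y\le t$. In either case $|y-t|\le|\widehat U(t)-t|$. Squaring and integrating between $T$ and $y$ gives

$$\tfrac13\,|\widehat U(T)-T|^3\le\int_0^1(\widehat U(t)-t)^2\,dt.\tag{3}$$

By (2), the right side has expectation at most $(m/m_0)^2v_m\to0$.

These two facts give $\widehat U(T)/T\to1$ in probability. On $\{T\ge u\}$ there are $mT/q>0$ rejections, of which $m_0\widehat U(T)$ are false, so

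$$\Gamma(T)=\frac{qm_0}{m}\cdot\frac{\widehat U(T)}{T}.\tag{4}$$

As $qm_0/m\to\rho$, we obtain $\Gamma(T)\to\rho$ in probability. The expectations converge because $0\le\Gamma\le1$. ∎

Inequality (3) holds however $T\in[0,1]$ is chosen, so the proof also covers the threshold $T_{PI}$ obtained by replacing $a$ with an estimator $\widehat a$. Suppose that, for some $b$ and some $u\in(0,1)$, we have $G(u)>(1-b)u/\rho$ and $\Pr(b\le\widehat a\le1-\rho)\to1$. The same argument, with $\rho/(1-\widehat a)$ in place of $q$, gives

$$\Gamma(T_{PI})=\rho\,\frac{1-a}{1-\widehat a}+o_P(1).$$

If $\widehat a$ is consistent, $\rho<1-a$ and (1) holds, we can take $b$ slightly below $a$, and the FDR tends to $\rho$. If $b\le\widehat a\le a$, with $b$ as above, its upper limit is at most $\rho$. The Benjamini–Hochberg method is the case $\widehat a=b=0$.

Random labels are also allowed, provided the pairs $(H_i,p_i)$ are α-mixing, the stated laws of $p_i$ hold given $H_i$, and $m_1/m\to a$ in probability. Replace $m_0$ by $E[m_0]$ throughout the proof and apply (3) to $\min(\widehat U,1)$. This truncation does not increase the integral, and it changes $\widehat U$ on $[0,1]$ by at most $|\widehat U(1)-1|=o_P(1)$.

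We now show that condition (1) cannot be weakened.

**Theorem 2** *Let $0<\rho<1-a$, and let $F$ be any distribution on $[0,1]$ for which (1) fails. For each $\gamma\in(0,1)$ there is a sequence in the model $(a,F)$ with $\alpha(n)\le n^{-4}$ for $n\ge1$ and $\limsup E[\Gamma(T_O)]\le\gamma$.*

*Proof.* We let $m_1/m$ approach $a$ slowly from below, and we confine the smallest p-values to rare blocks.

Put $\varepsilon_i=1/\log(i+2)$ and choose the labels so that $m_1=\lfloor a\sum_{i\le m}(1-\varepsilon_i)\rfloor$ for every $m$. Then $m_1/m\to a$, and $m_1/m=\lambda_m a$ for some $\lambda_m\in[0,1-\varepsilon_m]$. Since (1) fails, for $0<t<1$ we have

$$E\widehat G(t)=\lambda_mG(t)+(1-\lambda_m)t\le(1-\eta_m)\,t/q,\qquad \eta_m=(1-q)\varepsilon_m.\tag{5}$$

Divide the indices into consecutive blocks, the $j$-th of length $\lceil j^{1/4}\rceil$. Let $B_j$ be independent Bernoulli variables with means $\tau_j=(\gamma/9)j^{-9/8}$, so that $\sum\tau_j\le\gamma$. Given these, draw independent variables $X_i$. For $i$ in block $j$, take $X_i$ uniform on $(0,\tau_j)$ if $B_j=1$ and uniform on $(\tau_j,1)$ if $B_j=0$. Unconditionally, each $X_i$ is uniform on $(0,1)$. Set $p_i=X_i$ for true nulls and $p_i=F^{-1}(X_i)$ for false ones, where $F^{-1}$ is the quantile function.

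Let $n\ge1$. The families $(p_i)_{i\le k}$ and $(p_i)_{i\ge k+n}$ are independent unless $k$ and $k+n$ lie in the same block $j$, which forces $j>n^4$. In that case they are independent given $B_j$, so the indicators of a past event and a future event have covariance at most $\tau_j(1-\tau_j)$ in absolute value. Hence $\alpha(n)\le n^{-4}$.

Now condition on the event $D$ that all $B_j$ vanish, which has probability at least $1-\gamma$. The first $m$ indices meet $O(m^{4/5})$ blocks, so $\min_{i\le m}X_i$ is at least a constant times $m^{-9/10}$. The bound $aF(t)\le t/q$ gives $F^{-1}(x)\ge aqx$, and there are no false nulls if $a=0$. Thus $\min_{i\le m}p_i\ge cm^{-9/10}$ for some $c>0$. Consequently, on $D$, either $R=0$ or $R=mT_O/q\ge cm^{1/10}$.

Given $D$, the p-values are independent and each is stochastically at least as large as it is unconditionally. By (5), for $1\le k\le m$ the count $S_k=m\widehat G(qk/m)$ is then a sum of independent indicators with mean at most $(1-\eta_m)k$. The event $R=k$ implies $S_k=k$. Markov's inequality applied to $(1-\eta_m)^{-S_k}$ gives

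$$\Pr(R=k\mid D)\le\{(1-\eta_m)e^{\eta_m}\}^k\le e^{-k\eta_m^2/2}.$$

Therefore

$$E[\Gamma(T_O)]\le\Pr(R>0)\le\gamma+m\exp(-c\,m^{1/10}\eta_m^2/2)\longrightarrow\gamma.\qquad∎$$

Taking $\gamma<\rho$ shows that, for $0<\rho<1-a$, Farcomeni's conclusion holds for all sequences with his mixing rate if and only if (1) holds. For instance, (1) fails when $a=1/2$, $\rho=0.05$ and $F(t)=2t-t^2$, although this $F$ is strictly concave.

Without (1), even the inequality $\limsup E[\Gamma(T_O)]\le\rho$ can fail. Gontscharuk and Finner (2013) found such a failure under weak dependence in the sense of convergent empirical distributions. The following example, in the spirit of the extremal constructions of Hommel (1983), has $\alpha(n)=0$ for $n\ge2$.

Take $a=1/2$, $\rho=0.05$ and $F$ uniform on $[1/2,1]$. Since $T_O\le q=0.1$, every rejection is false and the FDR equals $\Pr(R>0)$. Let $A=\bigcup_{l\ge1}[\rho4^{-l},2\rho4^{-l})$. Put $\varphi(x)=x$ if $x$ or $1-x$ belongs to $A$, and $\varphi(x)=1-x$ otherwise. This map preserves the uniform law. Form the sequence from independent groups of four: two true nulls $X,\varphi(X)$ with $X$ uniform, followed by two false nulls independent of everything else.

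Let $m=2\cdot4^k$ and $t=q/m=\rho4^{-k}$. A group forces a rejection if it has one p-value below $t$ or two below $2t$. This happens on each of the disjoint events

$$X<t,\qquad t\le X<2t,\qquad 1-X\in[0,t)\setminus A,$$

whose probabilities are $t$, $t$ and $2t/3$. Along these values of $m$,

$$E[\Gamma(T_O)]\ge1-(1-8t/3)^{m/4}\longrightarrow1-e^{-4\rho/3}>0.064>\rho.$$

## References

Benjamini Y. and Hochberg Y. (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing, *Journal of the Royal Statistical Society B*, 57, 289–300.

Chi Z. (2007) On the performance of FDR control: constraints and a partial solution, *Annals of Statistics*, 35, 1409–1431.

Dobriban E. (2026) The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests, arXiv:2607.12208.

Farcomeni A. (n.d.) Asymptotic control of the False Discovery Rate under Dependence, Università "La Sapienza", Roma (joint work with L. Wasserman and C. Genovese).

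Ferreira J.A. and Zwinderman A.H. (2006) On the Benjamini–Hochberg method, *Annals of Statistics*, 34, 1827–1849.

Genovese C. and Wasserman L. (2004) A stochastic process approach to false discovery control, *Annals of Statistics*, 32, 1035–1061.

Gontscharuk V. and Finner H. (2013) Asymptotic FDR control under weak dependence: a counterexample, *Statistics and Probability Letters*, 83, 1888–1893.

Hommel G. (1983) Tests of the overall hypothesis for arbitrary dependence structures, *Biometrical Journal*, 25, 423–430.

Proinov P.D. (1985) Generalization of two results of the theory of uniform distribution, *Proceedings of the American Mathematical Society*, 95, 527–532.

Storey J.D., Taylor J.E. and Siegmund D. (2004) Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach, *Journal of the Royal Statistical Society B*, 66, 187–205.

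Sun L. (2026) Why the Benjamini–Hochberg procedure tolerates correlated noise, and when it does not, arXiv:2611.35461.

Wei Z. (2026) Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence, arXiv:2611.40273.
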